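# How Accurate Must a Solution Path Be? Duality Gaps and Cross Validation without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate solution path algorithms certify their solutions by a duality gap, and their main use is model selection by cross validation. However, the gap measures the training objective, while model selection depends on unseen samples. For OSCAR and other models without strong convexity, a small gap gives no deterministic control of such predictions. In this paper, we determine what the gap certifies under Gaussian sampling, for every norm penalty, feature covariance and dimension. Wherever the test error is bounded on the path, a relative gap $\varepsilon$ changes it by $O(\sqrt\varepsilon)$, up to a vanishing term. In contrast, the $K$-fold cross validation error can move by order $\sqrt{K\varepsilon}$. We prove that $\varepsilon=o(1/K)$ is sufficient for growing $K$, including leave-one-out, and is necessary whenever the training error is separated from zero and from the test error. The necessity follows from an exact law: the held-out predictions of the certified solutions fill a Euclidean ball, whose radius depends only on the gap, the training error and the test error.

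**CCS CONCEPTS:** • Computing methodologies → Machine learning; Regularization

**KEYWORDS:** Solution path, OSCAR, duality gap, cross validation, Gaussian width

## 1 INTRODUCTION

High-dimensional data often contain strongly correlated features. OSCAR [4] and the ordered weighted $\ell_1$ (OWL, or SLOPE) norms [3] select and group such features automatically, but their regularization parameters must be tuned. Because exact solution paths can be exponentially long [14], approximate paths with a certified duality gap have been developed [11, 14, 16]. Gu, Liu and Huang [13] designed such an algorithm, OscarGKPath, for OSCAR. In their experiments, cross validation along a loosely certified path selected models with good test errors.

A bound on the gap does not by itself explain this observation. When features outnumber samples, two vectors can have nearly the same objective value and very different predictions. Thus, we need to know whether the certificate says anything about model selection, and how small the gap has to be.

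Existing answers require additional structure. Shibagaki *et al.* [17] and Ndiaye *et al.* [16] bound validation errors for strongly convex regularizers. Ghosh *et al.* [10] treat inexact optimization under local strong convexity, and Agarwal *et al.* [1] use restricted strong convexity with a decomposable penalty. The closest work is that of Miolane and Montanari [15], extended to well-conditioned covariances in [5]. They control near-minimizers of the LASSO on a compact parameter interval, with dimension proportional to sample size. Zhou *et al.* [20] allow any norm and covariance, and give upper bounds on the test error. Cross validation with exact solutions has been analyzed for the LASSO on compact intervals [15, 22] and for strongly convex penalties [2, 21]. These results do not determine the accuracy that cross validation requires.

In this paper, we answer the question for least squares with an arbitrary norm penalty. We assume Gaussian data with a bounded signal-to-noise ratio, and nothing about sparsity, dimension or covariance. Let $\tau$ and $\ell$ be the root mean squared test and training errors. Our results are as follows.

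1. **Test error.** Solutions with relative gap $\varepsilon$ have the same $\tau$ up to $O(\sqrt\varepsilon)+o(1)$ (Theorem 3.1).
2. **Cross validation.** If the folds use arbitrary solutions with relative gap $\varepsilon$, the root cross validation error is $\tau+O(\sqrt{K\varepsilon}+K^{-1/2})+o(1)$ (Theorem 4.1). Both statements hold simultaneously at all points of the path with bounded test error, even arbitrarily close to interpolation.
3. **Exact law.** If $\ell$ stays away from zero, the held-out predictions of solutions with absolute gap $\Delta$ asymptotically fill a ball of radius
$$\sqrt{2\Delta\,(\tau/\ell-1)}$$
(Theorem 5.1). Hence $K\varepsilon\to0$ is necessary for every such model with a nonvanishing generalization gap.

The first result uses Gordon's inequality as in [15, 18], with the concavity argument of Chatterjee [7]. That method resolves relative gaps only down to about $n^{-1/2}$ for $n$ samples, whereas leave-one-out operates at $1/n$. Our main new step reaches this scale. If the certified set were too wide, it would fit a block of additional samples too often, and their residuals would be unusually small. Rotation invariance excludes this along the entire path. Adding samples is in the spirit of the cavity method [9], and rotation invariance was used for leverages in [2].

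**Notations.** $\|\cdot\|$ is the Euclidean norm, $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$, and $\Omega^*$ is the dual norm of $\Omega$. Subscripts $B$ and $-B$ keep and delete the samples in $B$. Positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on the number $M$ defined below.

## 2 REVIEW OF THE MODEL

This section defines the certified solutions, and then collects the optimality conditions and Gaussian inequalities that we use.

### 2.1 OSCAR and $\varepsilon$-Solutions

The samples $(x_i,y_i)$, $1\le i\le n$, are independent, with
$$x_i\sim N(0,\Sigma)\ \text{in }\mathbb R^d,\qquad y_i=x_i^T\beta^\circ+\xi_i,\qquad \xi_i\sim N(0,1),$$
and $\xi_i$ is independent of $x_i$. The unit noise variance is a normalization, and $\Sigma$ may be singular. The root test error is $\tau(\beta)=(1+\|\beta-\beta^\circ\|_\Sigma^2)^{1/2}$. We fix $M\ge\max\{2,\tau(0)\}$.

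For a norm $\Omega$ and $\eta>0$, let
$$F(\beta,\eta)=\tfrac12\|y-X\beta\|^2+\eta\,\Omega(\beta),\qquad F^*(\eta)=\min_\beta F(\beta,\eta).$$
OSCAR has $\Omega(\beta)=\lambda_1\|\beta\|_1+\lambda_2\sum_{j<k}\max\{|\beta_j|,|\beta_k|\}$. An OWL norm is $\sum_j w_j|\beta|_{(j)}$, with magnitudes in decreasing order, $w_1\ge\dots\ge w_d\ge0$ and $w_1>0$.

**Definition 2.1.** The set of $\varepsilon$-solutions is
$$S(\eta,\varepsilon)=\{\beta:F(\beta,\eta)\le(1+\varepsilon)F^*(\eta)\},\qquad 0\le\varepsilon\le1.$$

A duality gap of at most $\varepsilon$ times the dual value certifies membership. Conversely, every member has such a certificate. We define $F_{-B}$ and $S_{-B}$ in the same way from the samples outside $B$.

Distances and diameters of coefficient sets refer to $\|\cdot\|_\Sigma$. The *width* of a set $D$ is $w(D)=\mathbb E\sup_{\beta\in D}x^T\beta$, for a fresh $x\sim N(0,\Sigma)$. It is invariant under translations.

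### 2.2 Optimality Conditions

All minimizers $\hat\beta$ share the residual $r=r(\eta)=y-X\hat\beta$. It maximizes the dual objective $y^Tr-\frac12\|r\|^2$ subject to $\Omega^*(X^Tr)\le\eta$. We have
$$\Omega^*(X^Tr)\le\eta,\qquad r^TX\hat\beta=\eta\Omega(\hat\beta),\tag{1}$$
$$\tfrac12\|r\|^2\le F^*=y^Tr-\tfrac12\|r\|^2\le\min\{\|y\|\|r\|,\tfrac12\|y\|^2\}.\tag{2}$$
The dual feasible set does not involve $y$. Thus $r$ is a subgradient of $F^*$ as a function of $y$.

Since $y\ne0$ almost surely, (1) gives $r\neq0$. We write
$$\theta(\eta)=\frac r{\|r\|},\qquad \nu(\eta)=\frac{\eta}{\sqrt n\|r\|},\qquad P(\eta)=\frac{y^T\theta(\eta)}{\sqrt n}>0 .$$

### 2.3 Gaussian Inequalities

**(G1)** [19] An $L$-Lipschitz function of a standard Gaussian vector is within $L\sqrt{2t}$ of its mean with probability at least $1-2e^{-t}$. With the same probability, both singular values of a standard Gaussian $q\times2$ matrix are within $\sqrt2+\sqrt{2t}$ of $\sqrt q$.

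**(G2)** (Gordon [12, 18]) Let $G,g,h$ have independent standard Gaussian entries. Let the vectors $u_a,v_b$ and the scalars $\psi_{ab}$ depend continuously on indices in compact sets. For every $z$,
$$\Pr\Big[\min_a\max_b\,(v_b^TGu_a+\psi_{ab})<z\Big]\le2\Pr\Big[\min_a\max_b\,(\|u_a\|g^Tv_b+\|v_b\|h^Tu_a+\psi_{ab})\le z\Big].$$
We apply this to closed sets of coefficients by exhausting them with compact subsets.

**(G3)** (Two-sided Chevet inequality [19, Chapter 11], with (G1)) Let $X'$ have $q$ independent $N(0,\Sigma)$ rows, let $\sup_{\beta\in D}\|\beta\|_\Sigma\le R$, and let $t\ge1$. With probability at least $1-e^{-t}$,
$$\sup_{\|v\|=1}\Big|\sup_{\beta\in D}v^TX'\beta-w(D)\Big|\le CR(\sqrt q+\sqrt t).$$
For compact convex $D$, the left side is the Hausdorff distance from $X'D$ to the centered ball of radius $w(D)$.

**(G4)** [8, Lemma 2.2] If $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $|B|=q<n$, then $\Pr[\sqrt n\|\theta_B\|\le z]\le(2z/\sqrt q)^q$.

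Throughout, $t\ge\log n$ is a confidence parameter. By replacing $t$ with a constant multiple, we can use $e^{Ct}$ such estimates at once. When $t\le cn$, our events also include $\|y\|\le2M\sqrt n$.

## 3 GEOMETRY OF THE $\varepsilon$-SOLUTIONS

We study the sets $S(\eta,\varepsilon)$ in three steps: bounding their test errors, partitioning the path, and bounding their widths.

### 3.1 Bound the Test Error

To compare different training sets, we use the convex set
$$N_B(\eta,\varepsilon)=\{\beta:F_{-B}(\beta,\eta)\le(1+\varepsilon)F^*(\eta)\}.$$
Deleting samples decreases the objective. Hence $N_B(\eta,\varepsilon)$ contains $S_{-B'}(\eta,\varepsilon)$ for every $B'\subseteq B$, including $S(\eta,\varepsilon)$ itself.

**Theorem 3.1.** *Fix $B$, and suppose $\delta=\varepsilon+|B|/n+\sqrt{t/n}\le c$. With probability at least $1-e^{-t}$, the following holds for all $\eta>0$. If $N_B(\eta,\varepsilon)$ contains a vector with $\tau\le M$, then any two of its elements satisfy*
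$$|\tau(\beta)-\tau(\beta')|\le C\delta^{1/2},\qquad\|\beta-\beta'\|_\Sigma\le C\delta^{1/4}.$$

*Proof.* **Step 1: a square-root objective.** Define
$$\Phi(\beta,\nu)=\frac{\|y_{-B}-X_{-B}\beta\|}{\sqrt n}+\nu\Omega(\beta),\qquad U(\nu)=\sup_{\|v\|=1}\inf_\beta\Big[\frac{v^T(y-X\beta)}{\sqrt n}+\nu\Omega(\beta)\Big].$$
Both are nondecreasing in $\nu$. Taking $v=\theta(\eta)$ and using (1) gives $P(\eta)\le U(\nu(\eta))$. For $\beta\in N_B(\eta,\varepsilon)$, (2) gives
$$\sqrt n\|r\|\,\Phi(\beta,\nu(\eta))\le\tfrac12\|r\|^2+F_{-B}(\beta,\eta)\le y^Tr+\varepsilon\|y\|\|r\|.$$
Therefore
$$\Phi(\beta,\nu(\eta))\le U(\nu(\eta))+2M\varepsilon.\tag{3}$$

**Step 2: a scalar problem.** Put $u(\beta)=\Sigma^{1/2}(\beta-\beta^\circ)$, so that $y-X\beta=\xi-Gu(\beta)$ with $G$ standard Gaussian. Let
$$W(s,\nu,h)=\max_{\|u(\beta)\|\le s}\Big[\frac{h^Tu(\beta)}{\sqrt n}-\nu\Omega(\beta)\Big],\qquad a(s,\nu)=\sqrt{1+s^2}-\mathbb E_hW(s,\nu,h).$$
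The function $W$ is continuous and concave in $s$, and $(s/\sqrt n)$-Lipschitz in $h$. Thus $a(\cdot,\nu)$ is strongly convex on $[0,2M]$, with modulus $c_1=(1+4M^2)^{-3/2}$.

Let $s_\nu$ and $A(\nu)$ be its minimizer and minimum on this interval. The function $A$ is concave and nondecreasing on $(0,\infty)$, hence continuous. Using $\beta=0$ shows that $A\le M$.

**Step 3: comparison at a fixed $\nu$.** Restrict the infimum in $U$ to $\|u\|\le s$, and apply (G2) to the negative of the result, conditionally on $\xi$. The resulting auxiliary upper bound for $U(\nu)$ is at most
$$\inf_{\|u(\beta)\|\le s}\Big[\frac{\big\|\xi+\|u\|g\big\|-h^Tu}{\sqrt n}+\nu\Omega(\beta)\Big].$$
By (G1), for any fixed $s$ we obtain, with probability at least $1-e^{-t}$,
$$U(\nu)\le a(s,\nu)+C(1+s)\sqrt{t/n}.\tag{4}$$
In particular, $U(\nu)\le A(\nu)+C\delta$.

Next let $\kappa=C_2\sqrt\delta$, with $C_2$ large. We apply (G2) to the infimum of $\Phi(\cdot,\nu)$ over $\{\|u\|\le s_\nu-\kappa\}$ if $s_\nu-\kappa\ge0$, and over $\{\|u\|\ge s_\nu+\kappa\}$ if $s_\nu+\kappa\le2M$. By (G1), the auxiliary objective at $\beta$ is at least $b(\|u(\beta)\|)$, where
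$$b(s)=(1-C\delta)\sqrt{1+s^2}-W(s,\nu,h)$$
is convex on $[0,\infty)$.

At $s_\nu$ and at the points $s_\nu\pm\kappa$ in use, (G1) gives $|b-a|\le C\delta$. Hence $b(s_\nu\pm\kappa)>A(\nu)+c_1\kappa^2/4>b(s_\nu)$. By convexity, $b$ only increases beyond these points. Thus, with probability at least $1-e^{-t}$,
$$\Phi(\beta,\nu)<A(\nu)+c_1\kappa^2/4\quad\Longrightarrow\quad\big|\min\{\|u(\beta)\|,2M\}-s_\nu\big|\le\kappa.\tag{5}$$

**Step 4: all parameters.** It suffices to treat the $\eta$ with $\nu(\eta)\in[\nu_-,\nu_+]$, with a probability bound independent of this interval. Indeed, the failure events increase as the interval grows to $(0,\infty)$.

Let $\nu_0$ be the first point of the interval where $A\ge-1$, or $\nu_+$ if there is none. Choose $\nu_0<\dots<\nu_J=\nu_+$ with $A(\nu_{j+1})-A(\nu_j)\le\delta$ and $J\le C/\delta\le C\sqrt n$. We use (4) and (5) at all these points.

If $\nu_0>\nu_-$, then $U(\nu_0)\le-1+C\delta<0<P(\eta)$, so $\nu(\eta)>\nu_0$. In every case, therefore, $\nu(\eta)$ lies in some $[\nu_j,\nu_{j+1}]$. By (3), every $\beta\in N_B(\eta,\varepsilon)$ satisfies
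$$\Phi(\beta,\nu_j)\le U(\nu_{j+1})+2M\varepsilon\le A(\nu_j)+C\delta.$$
For large $C_2$, (5) applies. If one element has $\tau\le M$, then $s_{\nu_j}\le M+\kappa$. The truncation at $2M$ is then inactive, and all elements have $\|u\|$ within $\kappa$ of $s_{\nu_j}$. This proves the first inequality.

The midpoint of $\beta$ and $\beta'$ is also an element. Therefore
$$\|\beta-\beta'\|_\Sigma^2=2\|u(\beta)\|^2+2\|u(\beta')\|^2-4\|u(\tfrac{\beta+\beta'}2)\|^2\le C\kappa.\qquad\square$$

### 3.2 Partition the Path

The next lemma is deterministic. Let $v_0$ be a unit vector, depending only on $X$, that minimizes $\Omega^*(X^Tv)$. Put $y_0=|y^Tv_0|$ and $L=\log(2\|y\|/y_0)$.

**Lemma 3.2.** *For $0<\kappa\le1$, the half-line $(0,\infty)$ splits into at most $8L/\kappa$ intervals $I$ with the following properties.*

1. *$\|\theta(\eta)-\theta(\eta')\|^2\le2\kappa$ for $\eta,\eta'\in I$.*
2. *Every finite subset of $\bigcup_{\eta\in I}S(\eta,\varepsilon)$ lies in a single $S(\eta',\varepsilon')$, where $1+\varepsilon'=e^\kappa(1+\varepsilon)$.*

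*Proof.* Let $\eta'<\eta$. By (1),
$$r^TX(\hat\beta-\hat\beta')/\eta\ \ge\ \Omega(\hat\beta)-\Omega(\hat\beta')\ \ge\ r'^TX(\hat\beta-\hat\beta')/\eta',$$
so $(r/\eta-r'/\eta')^T(r-r')\le0$. With $a=\|r\|$ and $b=\|r\|/\eta$, this reads
$$(a-a')(b-b')+\tfrac12(ab'+a'b)\|\theta-\theta'\|^2\le0.$$
It follows that $a\ge a'$, $b\le b'$ and
$$\|\theta-\theta'\|^2\le2(1-a'/a)(1-b/b').\tag{6}$$
Also, $F^*$ is nondecreasing and $F^*/\eta$ is nonincreasing. We distinguish two ranges of $\eta$.

Where $\|r\|\ge y_0/2$, (2) shows that $\log\|r\|+\log F^*$ varies by at most $3L$. Cut this range into intervals on which the variation is at most $\kappa$. Property 1 follows from (6). Property 2 follows by taking the smallest parameter involved, since $F(\beta,\eta)$ is nondecreasing in $\eta$.

Where $\|r\|<y_0/2$, put $\mu=\Omega^*(X^Tv_0)$. We have $y_0\le\|r\|+\mu\Omega(\hat\beta)$, so $\mu>0$. By (1), $\mu\|r\|\le\eta$. Hence
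$$\frac{y_0}{2\mu}\le\Omega(\hat\beta)\le\frac{F^*}\eta\le\frac{\|y\|\|r\|}\eta\le\frac{\|y\|}\mu.$$
Thus $\log(\|r\|/\eta)+\log(F^*/\eta)$ varies by at most $2L$, and we cut as before. Property 1 again follows from (6). Property 2 follows by taking the largest parameter involved, since $F(\beta,\eta)/\eta$ is nonincreasing.

There are at most $5L/\kappa+2\le8L/\kappa$ intervals in total. $\square$

Given $X$, the variable $y^Tv_0$ is Gaussian with variance one. Hence $\Pr[y_0\le z]\le z$. It follows that $\mathbb EL\le C\log n$, and that $L\le Ct$ with probability at least $1-e^{-t}$.

**Lemma 3.3.** *For a fixed set $B$ of size $q<n$ and $0<z\le\sqrt n$,*
$$\Pr\big[\exists\,\eta>0:\sqrt n\|\theta_B(\eta)\|\le z\big]\le\frac{Cn\log n}{z^2}\Big(\frac{4z}{\sqrt q}\Big)^q.$$

*Proof.* Let $O$ be an independent uniformly distributed orthogonal matrix. The data $(OX,Oy)$ have the law of $(X,y)$, and their residual directions are $O\theta(\eta)$.

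Given $(X,y)$, apply Lemma 3.2 with $\kappa=z^2/(2n)$, and choose one direction $\theta_I$ for each interval. For the rotated data, the event implies $\sqrt n\|(O\theta_I)_B\|\le2z$ for some $I$. Apply (G4), sum over the intervals, and use $\mathbb EL\le C\log n$. $\square$

### 3.3 Bound the Width

A set of small diameter can still fit many validation samples if its width is large. We now exclude this. Write
$$\gamma=\big(\varepsilon+\sqrt{t/n}\big)^{1/4},\qquad\omega=\sqrt{n\varepsilon}+\gamma\sqrt t.$$

**Theorem 3.4.** *Suppose $\gamma\le c$. With probability at least $1-e^{-t}$, every set $S(\eta,\varepsilon)$, $\eta>0$, that contains a vector with $\tau\le M$ has width at most $C\omega$.*

*Proof.* Put $w_0=C_1\omega$, with $C_1$ large. Let $E$ be the event that $\|y\|\le2M\sqrt n$ and that some $S=S(\eta,\varepsilon)$ has width at least $w_0$, diameter at most $C\gamma$, and an element $\beta_0$ with $\tau(\beta_0)\le M$. By Theorem 3.1, it suffices to prove $\Pr[E]\le e^{-2t}$.

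Draw a set $Q$ of $q=\lceil t+w_0^2\rceil+1$ additional samples. Choosing $C_1$ large and then $c$ small ensures $q\le n$ and $C\gamma\sqrt q\le w_0/2$. Condition on training data in $E$, and fix $\eta$ and $\beta_0$ as above.

**The additional samples can be fitted.** By (G3), with probability at least $1/2$, the convex set $X_QS$ contains the ball of radius $w_0/2$ about $X_Q\beta_0$. By Markov's inequality, each of $\|X_Q\beta^\circ\|$ and $\|X_Q(\beta_0-\beta^\circ)\|$ is at most $3M\sqrt q$ with probability at least $8/9$. All three events hold with probability at least $1/4$.

Given such an $X_Q$, the density of $y_Q$ is at least $c^q$ on the ball of radius $w_0/4\le\sqrt q$ about $X_Q\beta_0$. This ball contains a cube of side $w_0/(2\sqrt q)$. Thus, with conditional probability at least $(c_2w_0/\sqrt q)^q$, the three events hold and
$$\|y_Q-X_Q\beta_0\|\le w_0/4.$$
Here $c_2$ depends only on $M$.

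**Their residuals are then small.** Let $V(z)$ be the optimal value at $\eta$ on all $n+q$ samples, with the responses on $Q$ replaced by $z$. Then $V\ge F^*$ everywhere, and $V\le(1+\varepsilon)F^*$ on $X_QS$. The latter set contains the ball of radius $w_0/4$ about $y_Q$.

Mark quantities of the enlarged sample by $+$. Since $r_Q^+$ is a subgradient of $V$ at $y_Q$, (2) gives
$$\frac{w_0}4\|r^+_Q\|\le\varepsilon F^*\le\varepsilon V(y_Q)\le\varepsilon\|y^+\|\|r^+\|.$$
On our event, $\|y^+\|\le C\sqrt n$. Since $n\varepsilon\le w_0^2/C_1^2$, we get
$$\sqrt{n+q}\,\|\theta^+_Q(\eta)\|\le\frac{Cn\varepsilon}{w_0}\le z_0,\qquad z_0=\frac{Cw_0}{C_1^2}.$$

**Comparison of probabilities.** Lemma 3.3 for the enlarged sample now yields
$$\Pr[E]\Big(\frac{c_2w_0}{\sqrt q}\Big)^q\le\frac{Cn\log n}{z_0^2}\Big(\frac{4z_0}{\sqrt q}\Big)^q.$$
Because $w_0\ge C_1n^{-1/8}$, this implies $\Pr[E]\le Cn^2(C/C_1^2)^{q-1}$, with $C$ independent of $C_1$. Since $q-1\ge t\ge\log n$, the right side is at most $e^{-2t}$ for large $C_1$. $\square$

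**Corollary 3.5.** *Suppose $\gamma\le c$. With probability at least $1-e^{-t}$, the set*
$$\mathcal S=\Big\{\beta\in\bigcup_{\eta>0}S(\eta,\varepsilon):\tau(\beta)\le2M\Big\}$$
*is a union of at most $Cn^3$ pieces, each of diameter at most $C\gamma$ and width at most $C\omega$.*

*Proof.* Use the intervals of Lemma 3.2 with $\kappa=n^{-2}$. There are at most $Ctn^2\le Cn^3$ of them. Diameter and width are suprema over finite subsets. Thus Theorems 3.1 and 3.4, with $2M$ and $\varepsilon'\le\varepsilon+4n^{-2}$, apply to each piece. $\square$

## 4 $\varepsilon$-APPROXIMATION ANALYSIS OF CROSS VALIDATION

We first prove that the accuracy $o(1/K)$ is sufficient. We then give a rule for ending the path, and tune the weights of the norm as well.

### 4.1 Sufficient Accuracy

Split the samples into fixed folds $B_1,\dots,B_K$ of size $m=n/K$. A *certified selection* at $\eta$ is any choice of $\beta_k\in S_{-B_k}(\eta,\varepsilon)$, $1\le k\le K$. It may depend on all the data, as it does when the solver is warm started from the full solution. Its root cross validation error is
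$$\mathrm{CV}=\Big(\frac1n\sum_{k=1}^K\|y_{B_k}-X_{B_k}\beta_k\|^2\Big)^{1/2}.$$

**Theorem 4.1.** *Suppose*
$$\mathcal E=\sqrt{K\varepsilon}+\frac1{\sqrt K}+\Big(\frac tn\Big)^{1/8}\Big(1+\sqrt{\frac{Kt}n}\Big)\le c.$$
*With probability at least $1-e^{-t}$, the following holds for every $\eta>0$ such that $S(\eta,\varepsilon)$ contains a vector with $\tau\le M$. Every certified selection at $\eta$ and every $\beta\in S(\eta,\varepsilon)$ satisfy*
$$|\mathrm{CV}-\tau(\beta)|\le C\mathcal E.$$

For $t=\log n$, the last term of $\mathcal E$ tends to zero uniformly over $K\le n$.

*Proof.* We prove the bound with $\mathcal E'=\omega/\sqrt m+\gamma+K^{-1/2}$ in place of $\mathcal E$. If $\varepsilon\le\sqrt{t/n}$, then $\gamma\le2(t/n)^{1/8}$. Otherwise, $\gamma\le2\varepsilon^{1/4}\le\sqrt{K\varepsilon}+K^{-1/2}$ and $\gamma\sqrt t\le2\sqrt{n\varepsilon}$. In both cases $\mathcal E'\le C\mathcal E$.

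We group the folds into *blocks*. If $m\ge\sqrt{nt}$, each fold is a block. Otherwise, each block is a union of folds with between $\sqrt{nt}$ and $3\sqrt{nt}$ samples. Apply Theorem 3.1 to each block $H$. Apply Corollary 3.5 to the samples outside each fold $B$ and each block $H$, obtaining sets $\mathcal S_{-B}$ and $\mathcal S_{-H}$.

The samples in $H$ are independent of $\mathcal S_{-H}$. Use (G1) at one point of each piece, and (G3) for the piece translated by that point. Since $\sqrt{t/|H|}\le\gamma$, we obtain
$$\Big|\frac{\|y_H-X_H\beta'\|}{\sqrt{|H|}}-\tau(\beta')\Big|\le C\mathcal E'\qquad\text{for all }\beta'\in\mathcal S_{-H}.\tag{7}$$

For a fold $B\subseteq H$, the matrix $X_B$ is independent of the pair $(\mathcal S_{-B},\mathcal S_{-H})$. Consider pieces $D\subseteq\mathcal S_{-B}$ and $D'\subseteq\mathcal S_{-H}$ at distance $O(\gamma)$. Their difference set $D-D'$ has radius $O(\gamma)$ and width $w(D)+w(D')=O(\omega)$. Applying (G3) to these at most $Cn^6$ pairs gives
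$$\|X_B(\beta'-\beta'')\|\le C\sqrt m\,\mathcal E'\tag{8}$$
for all $\beta'\in\mathcal S_{-B}$ and $\beta''\in\mathcal S_{-H}$ at distance $O(\gamma)$.

Now fix $\eta$, $\beta$ and a certified selection. Let $\beta_H$ be an exact solution without the block $H$. The vectors $\beta$, $\beta_H$ and all $\beta_k$ with $B_k\subseteq H$ belong to $N_H(\eta,\varepsilon)$. By Theorem 3.1, their test errors differ by at most $C\mathcal E'$ and are at most $2M$.

If the blocks are the folds, (7) applied to each $\beta_k$ completes the proof. Otherwise, $|H|/n\le3\sqrt{t/n}$, so Theorem 3.1 also gives $\|\beta_k-\beta_H\|_\Sigma\le C\gamma$. By (8), replacing each $\beta_k$ with its $\beta_H$ changes $\mathrm{CV}$ by at most $C\mathcal E'$. We conclude by applying (7) to each $\beta_H$. $\square$

**Remark.** More can be said when more than the certificate is known. Suppose each fold's path is computed from its training samples alone, as in OscarGKPath, and has at most $e^t$ linear pieces. Then $\sqrt{K\varepsilon}$ may be replaced by $\varepsilon^{1/4}(1+\sqrt{Kt/n})$ for that path. Indeed, replace $\mathcal S_{-B}$ by the part of the computed path with $\tau\le2M$, cut into segments of length at most $\gamma$. Use exact solutions for the larger blocks. The proof then holds with $\omega=\gamma\sqrt t$.

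### 4.2 Choose the Interval and the Weights

The test error can be unbounded near interpolation. To avoid this, it is enough to end the path when the objective falls below a fixed fraction of its value at zero.

**Theorem 4.2.** *For $0<p\le1$ there is $M'=M'(M,p)$ with the following property. If $t\le n/M'$, then with probability at least $1-e^{-t}$, all exact solutions at all $\eta$ with $F^*(\eta)\ge pn$ have $\tau\le M'$.*

*Proof.* Constants in this proof may depend on $p$. By (2), $F^*\le nP^2/2$, so $P(\eta)\ge\sqrt{2p}$. Put $\alpha=p/M^4$ and
$$Z(\nu,h)=\sup_{\|b\|_\Sigma\le1}\big[h^T\Sigma^{1/2}b/\sqrt n-\nu\Omega(b)\big].$$
Its mean is continuous on $[0,\infty)$ and decreases to zero. Let $\nu_1$ be the smallest $\nu\geq0$ with $\mathbb EZ(\nu,h)\le1-\alpha$.

By (G2) on $\{\|b\|_\Sigma=1\}$, (G1) and homogeneity,
$$\|Xb\|/\sqrt n+\nu_1\Omega(b)\ge\tfrac\alpha2\|b\|_\Sigma\qquad\text{for all }b.$$
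By (1), $\|r\|/\sqrt n+\nu(\eta)\Omega(\hat\beta)=P(\eta)$. Thus $\nu(\eta)\ge\nu_1$ implies $\frac\alpha2\|\hat\beta\|_\Sigma\le\|y\|/\sqrt n+P(\eta)\le4M$, which is the required bound.

It remains to exclude $\nu(\eta)<\nu_1$. In that case $\nu_1>0$ and $\mathbb EZ(\nu_1,h)=1-\alpha$. Put $z=\alpha^{-1/2}$ and $s^2=z^2+\|\beta^\circ\|_\Sigma^2$. By the symmetry $h\mapsto-h$, with probability at least $1/2$ some maximizer $b$ in $Z$ has $b^T\Sigma\beta^\circ\ge0$. Then $\|u(zb)\|\le s$, and
$$W(s,\nu_1,h)\ge zZ(\nu_1,h)-h^T\Sigma^{1/2}\beta^\circ/\sqrt n.$$
All three terms concentrate by (G1), so $\mathbb EW(s,\nu_1,h)\ge z(1-\alpha)-C/\sqrt n$. Now (4) gives
$$P(\eta)\le U(\nu_1)\le\sqrt{z^2+M^2}-z(1-\alpha)+C\sqrt{t/n}\le\sqrt p+C\sqrt{t/n}.$$
For large $M'$, this contradicts $P(\eta)\ge\sqrt{2p}$. $\square$

**Corollary 4.3.** *Fix $M$ and $p$, and let $K\to\infty$ and $K\varepsilon\to0$. Let $\mathcal T$ be any set of OSCAR penalties, possibly data dependent, each with optimal value at least $pn$. Then $\mathrm{CV}-\tau(\beta)\to0$ in probability, uniformly over $\mathcal T$, all certified selections and all $\varepsilon$-solutions $\beta$. Hence minimizing $\mathrm{CV}$ and refitting attains the best test error in $\mathcal T$ up to $o_P(1)$.*

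*The same holds for sets of OWL penalties, with all $d$ weights free, if also $K^3\log(dn)=o(n)$.*

*Proof.* Suppose $a\Omega_0\le\Omega\le(1+\kappa)a\Omega_0$. On every subsample, an $\varepsilon$-solution for $\eta\Omega$ is an $(\varepsilon+2\kappa)$-solution for $a\eta\Omega_0$. The optimal values differ by a factor of at most $1+\kappa$. Thus it suffices to apply Theorems 4.2 and 4.1 to a net of norms $\Omega_0$.

For OSCAR, the pairwise term lies between $\frac{d-1}2\|\beta\|_1$ and $(d-1)\|\beta\|_1$. So $O(1/\kappa)$ norms suffice. Take $\kappa=n^{-2}$ and $t=C\log n$.

For OWL, we round the weights in the spirit of [6]. Normalize $w_1=1$, and put $s_j=w_1+\dots+w_j$. Then $\Omega(\beta)=\sum_js_j(|\beta|_{(j)}-|\beta|_{(j+1)})$, with $|\beta|_{(d+1)}=0$. Moreover, $\log s_j$ is a 1-Lipschitz function of $\log j$ that starts at zero. Rounding both variables to a grid of mesh $c\kappa$ gives a net of size $\exp(C\log(2d)/\kappa)$. Take $\kappa=K^{-2}$ and $t=CK^2\log(dn)$. $\square$

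## 5 THE EXACT EFFECT OF THE DUALITY GAP

We now determine the set of held-out predictions allowed by the certificate, and then discuss the consequences.

### 5.1 The Radius Formula

Consider a sequence of problems with $n\to\infty$ and fixed $M$. The quantities $d,\Sigma,\beta^\circ,\Omega,\eta,\varepsilon,m$ are deterministic and may depend on $n$. Let $\hat\beta$ be an exact solution on the $n$ training samples, with $\hat\tau=\tau(\hat\beta)$ and $\ell=\|r\|/\sqrt n$. Let $B$ consist of $m$ further samples.

**Theorem 5.1.** *Suppose $m=o(n)$, $n\varepsilon=O(m)$, and $\Pr[\ell\ge p]\to1$ for a constant $p>0$. Then $X_BS(\eta,\varepsilon)$ is within Hausdorff distance $o_P(\sqrt m)$ of the ball with center $X_B\hat\beta$ and radius*
$$R=\sqrt{2\varepsilon F^*(\eta)\,\big(\hat\tau/\ell-1\big)_+}\,.$$

*Proof.* Constants may depend on the sequence. By Theorem 4.2, with probability tending to one we have $p\le\ell\le C$, $1\le\hat\tau\le C$ and $cn\le F^*\le Cn$.

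For $\Delta\ge0$, let $D(\Delta)=\{\beta-\hat\beta:F(\beta,\eta)\le F^*+\Delta\}$, and write $w(\Delta)$ for its width. These sets are compact and convex. The function $w$ is nonnegative, continuous, concave and nondecreasing.

By Theorem 3.1, $D(\Delta)$ has diameter $o_P(1)$ when $\Delta=o(n)$. In view of (G3) and $\varepsilon F^*\le Cm$, it suffices to prove
$$w(\Delta)=\sqrt{2\Delta(\hat\tau/\ell-1)_+}+o_P(\sqrt m)\quad\text{uniformly for }\Delta\le Cm.\tag{9}$$
Define the closed convex function $\psi(z)=\inf\{\Delta:w(\Delta)\ge|z|\}$ and its Moreau envelope
$$\varphi(z)=\min_{\Delta\ge0}\big[\Delta+\tfrac12(|z|-w(\Delta))_+^2\big].$$
Then $\varphi$ is even and convex, $\varphi(0)=0$, and $\varphi'$ is 1-Lipschitz. Put $f(x)=\varphi'(\hat\tau x)/\ell$ for $x\ge0$. This function depends only on the training data. It is nondecreasing and $C$-Lipschitz, with $f(0)=0$.

**Step 1: $f$ approximately preserves the chi distributions.** Add a set $Q$ of $q=o(n)$ fresh samples, and put $e=y_Q-X_Q\hat\beta$. The optimal value increases by $V(e)$, where
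$$V(z)=\min_{\Delta\ge0}\big[\Delta+\tfrac12\operatorname{dist}(z,X_QD(\Delta))^2\big].$$
The new residual $r_Q^+$ is a subgradient of $V$ at $e$.

Fix $\Lambda$. For $\|z\|\le\Lambda\sqrt q$, only $\Delta\le\Lambda^2q/2$ matters in $V(z)$ and $\varphi(\|z\|)$. Rounding $\Delta$ up to a multiple of $\alpha q$ changes either minimum by at most $\alpha q$. Apply (G3) on this finite grid, and then let $\alpha\to0$. We obtain
$$\sup_{\|z\|\le\Lambda\sqrt q}|V(z)-\varphi(\|z\|)|=o_P(q).$$

Suppose a convex function is within $\zeta$ of a function with 1-Lipschitz gradient on a ball of radius $2\sqrt\zeta$. By the subgradient inequality, its subgradients at the center are within $2\sqrt\zeta$ of that gradient. Since $\|e\|=O_P(\sqrt q)$, it follows that
$$\|r_Q^+\|=\varphi'(\|e\|)+o_P(\sqrt q).\tag{10}$$

We compute both sides. First, $\|e\|=\hat\tau\chi_q$, where $\chi_q$ has the chi distribution with $q$ degrees of freedom and is independent of the training data.

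Second, $(r,0)$ is dual feasible for the enlarged problem, with dual value $F^*$. Strong concavity of the dual gives $\|r^+-(r,0)\|^2\le2V(e)\le\|e\|^2=o_P(n)$. By rotation invariance, $r^+/\|r^+\|$ is uniform on the sphere. Hence $\|r_Q^+\|=\ell\chi_q'+o_P(\sqrt q)$ for a variable $\chi_q'$ with the same chi distribution. Thus (10) becomes
$$f(\chi_q)=\chi_q'+o_P(\sqrt q).\tag{11}$$

**Step 2: $f$ is approximately the identity.** We claim that $f(x)=x+o_P(\sqrt m)$ uniformly on $[0,\Lambda\sqrt m]$, for every fixed $\Lambda$. By passing to subsequences, we may assume that $m\to\infty$ or that $m$ is constant.

If $m\to\infty$, use (11) with $q=\lceil z^2m\rceil$ for a fixed $z>0$. Both chi variables equal $z\sqrt m+o_P(\sqrt m)$. The Lipschitz bound then gives the claim.

If $m$ is constant, the random functions $f$ are tight for locally uniform convergence. Let $f_\infty$ be a limit in distribution. By (11), $f_\infty(\chi_q)$ has the law of $\chi_q$ for every fixed $q\geq1$, where $\chi_q$ is independent of $f_\infty$.

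Fix $x>0$, and let $Y=\sup\{z:f_\infty(z)\le x\}\in(0,\infty]$. If $H_q$ is the distribution function of $\chi_q$, then $\mathbb EH_q(Y)=H_q(x)$. The difference $H_q(z)-H_{q+2}(z)$ is a positive multiple of $z^qe^{-z^2/2}$. Therefore
$$\mathbb E\big[Y^qe^{-Y^2/2}\big]=x^qe^{-x^2/2},\qquad q=1,2,3,$$
where the integrand is zero at $Y=\infty$. Combining these equations gives $\mathbb E[Y(Y-x)^2e^{-Y^2/2}]=0$, so $Y\in\{x,\infty\}$ almost surely. The equation for $q=1$ then forces $Y=x$ almost surely. Hence $f_\infty$ is the identity, and the claim follows.

**Step 3: recover the width.** By Step 2, $\varphi'(z)=\ell z/\hat\tau+o_P(\sqrt m)$ uniformly on every range $0\le z\le\Lambda\sqrt m$. Integrating and taking convex conjugates gives
$$\psi^*(\lambda)=\varphi^*(\lambda)-\tfrac12\lambda^2=\tfrac12(\hat\tau/\ell-1)\lambda^2+o_P(m)$$
uniformly for $0\le\lambda\le\Lambda\sqrt m$. Since $\psi^*\ge0$, we may replace $\hat\tau/\ell-1$ by its positive part.

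By definition, $\psi^*(\lambda)=\sup_\Delta[\lambda w(\Delta)-\Delta]$. Since $w$ is continuous, concave and nondecreasing,
$$w(\Delta)=\inf_{\lambda>0}\frac{\Delta+\psi^*(\lambda)}\lambda.$$
The term $\Delta/\lambda$ is nonincreasing and $\psi^*(\lambda)/\lambda$ is nondecreasing. Thus, for $\Delta\le Cm$, restricting $\lambda$ to $[\sqrt m/\Lambda,\Lambda\sqrt m]$ changes the infimum by at most $C\sqrt m/\Lambda+o_P(\sqrt m)$. The same is true with the quadratic in place of $\psi^*$. Letting $n\to\infty$ and then $\Lambda\to\infty$ proves (9). $\square$

### 5.2 Consequences and Discussion

We return to $K$ folds of a sample of size $n$.

**Corollary 5.2.** *Let $K\to\infty$ and $K\varepsilon\ge\kappa$ for a constant $\kappa>0$. Suppose that, at a deterministic $\eta$, the exact solution of a training fold has $\ell\ge p$ and $\hat\tau-\ell\ge p$ with probability tending to one, for a constant $p>0$. Then some certified selection satisfies*
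$$\mathrm{CV}^2\ge\mathrm{CV}_{\rm exact}^2+\kappa p^2-o_P(1).$$

*Proof.* We may take $\varepsilon=\kappa/K$. By (2), the radius for a fold satisfies
$$R^2\ge\varepsilon(n-m)\ell(\hat\tau-\ell)\ge(1-1/K)\kappa p^2m.$$
The folds are identically distributed. By Theorem 5.1 and Markov's inequality, in all but $o_P(K)$ folds we can increase the norm of the held-out residual by $p\sqrt{\kappa m}-o(\sqrt m)$. Keep the exact solutions in the remaining folds, and sum the squares. $\square$

Together with Theorem 4.1, this identifies $K\varepsilon\to0$ as the threshold for each such model, whatever its norm and covariance.

As a check on the radius, take least squares with $\Sigma=I$ and $d/n\to\alpha<1$. Then $\ell^2\to1-\alpha$ and $\hat\tau^2\to1/(1-\alpha)$, so $R^2\approx2\Delta\alpha/(1-\alpha)$. This agrees with the squared width of the sublevel ellipsoid, which is asymptotically $2\Delta\operatorname{tr}(X^TX)^{-1}$.

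Theorem 3.1 does not extend to all sub-Gaussian features. Take independent $\pm1$ features, $\beta^\circ=0$, and $d$ so large that every sign vector occurs in many columns. The LASSO fit at $\eta=\|y\|_1/2$ is $y$ clipped at a level $z$ of constant order. One exact solution puts weight at least $z/2$ on a column equal to $\operatorname{sign}(y)$. Another spreads all weights over identical columns and has Euclidean norm near zero. Their test errors differ by a constant.

## 6 CONCLUSION

We determined what a duality gap certifies about prediction for norm-regularized least squares with Gaussian data. Without strong convexity, a vanishing relative gap preserves the test error wherever that error is bounded on the path. For $K$-fold cross validation, the certificate alone requires the accuracy $o(1/K)$, and an explicit radius describes its effect at the threshold. The guarantee covers both parameters of OSCAR and, under a mild condition on the dimension, all OWL weights. Our bounds are additive, so they do not give fast rates when the excess test error vanishes, and we do not claim that the remainder exponents are optimal. Other losses, and non-Gaussian designs of polynomial dimension, are left for future work.
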